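# THE INTRINSIC DISTANCE AND THE ISOMETRIES OF THE EXPONENTIAL STATISTICAL MANIFOLD

Claude

*Autonomous unpublished manuscript*

Each tangent space of the Pistone–Sempi manifold of positive probability densities carries an Orlicz norm. We study the length distance $d$ defined by these norms. It is complete, it metrizes e-convergence and it does not increase under Markov transitions. Up to a universal additive constant, $d(f,g)$ is the supremum of the distances between the Bernoulli laws obtained by observing a single event. Up to universal factors, $\sinh(d/2)$ is an explicit functional of the Hellinger transform. If the sample space has three disjoint events of positive probability, then every surjective isometry between maximal exponential models is induced by an isomorphism of measure algebras, and every rough isometry lies at a bounded distance from such a map. As applications, the normal family is a hyperbolic plane up to a bounded error, and two distinct laws at finite distance have $n$-fold products at distance asymptotic to $2\ln n$.

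*AMS 2020 subject classifications.* 62B11, 62B15, 58B20.

*Key words and phrases.* Exponential statistical manifold, Orlicz norm, Finsler distance, Hellinger transform, rough isometry.

**0. Introduction.** Pistone and Sempi (1995) made the set $\mathscr M_\mu$ of positive densities on a probability space into a Banach manifold. Their construction attaches a norm $\|\cdot\|_f$ to each density $f$ and uses its unit ball as a chart. The same norms assign a length to every smooth one-parameter model, and hence a distance $d(f,g)$ to every pair of densities. We ask what this distance is, and how much of the sample space it remembers.

We give two answers to the first question. Write $f(A)$ for the probability of the event $A$ under $f$, and put $\Lambda(q)=\ln\ln\frac e{1-q}-\ln\ln\frac eq$ and $\psi(\theta)=\ln\int f^{1-\theta}g^\theta\,d\mu$. Then

$$d(f,g)=\sup_{0<\mu(A)<1}\big|\Lambda(f(A))-\Lambda(g(A))\big|+O(1),$$

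$$\sinh\frac{d(f,g)}2\ \asymp\ \sup_{\theta\in\mathbb R\setminus\{0,1\}}\frac{|\min\{\psi(\theta),1\}|}{\sqrt{|\theta(1-\theta)|}}.$$

The implied constants, whose best values we do not determine, depend neither on the densities nor on the sample space. The answer to the second question is that a connected component of the manifold determines the algebra of events, even if its distance is known only up to a bounded error. Except on a two-point sample space, its only surjective isometries are those which relabel the events.

The closest earlier results are qualitative. By Cena and Pistone (2007) and Santacroce, Siri and Trivellato (2016), two densities lie in the same component if and only if an open exponential arc joins them, and if and only if their Orlicz spaces coincide. In our terms these theorems decide when $d$ is finite. Finsler metrics of $L^p$ type on smooth densities were studied by Bauer, Le Brigant, Lu and Maor (2024). Orlicz norms were considered in that setting by Lu (2025), following a proposal of Gibilisco (2020). Eckstein, Miller and Życzkowski (2025) study Finsler quasimetrics of maximum type on finite simplices, and Vishwakarma and Moosath (2026) obtain a pseudometric on the exponential manifold by projecting onto a parametric family. We know of no earlier treatment of the size, the completeness or the isometries of $d$.

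Two ideas are borrowed. The comparison of a pair of laws with two translates of one density, through a quantile function and the theorem of Blackwell (1953), is familiar in differential privacy [Dong, Roth and Su (2022), Awan and Dong (2022)]. Our contribution at that point is a location model which matches the Bernoulli lower bound for the Orlicz length. The use of Busemann functions to identify isometries comes from Hilbert geometry [Lemmens and Walsh (2011), Walsh (2018)]. The results themselves resemble the distance formula of Kerckhoff (1980) and the rigidity theorem of Royden (1971) for Teichmüller space, neither of which is used.

## 1. The statistical manifold and its distance.

1.1. *The manifold and contents of the paper.* Let $(\Omega,\mathscr B,\mu)$ be a probability space. Let $\mathfrak A$ be its algebra of events modulo null sets, and let $\mathfrak A^*$ be the set of events with $0<\mu(A)<1$. We suppose $\mathfrak A^*$ nonempty, since otherwise $\mathscr M_\mu$ is a point. Our constructions depend only on the measures $f\cdot\mu$, so on the real line we may take Lebesgue measure as the reference.

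The letter $C$ denotes a universal positive constant, which may change from line to line. We write $O(1)$ for a quantity bounded in absolute value by $C$, and $a\asymp b$ for $a/C\le b\le Ca$.

Let $\phi=\cosh-1$. The Orlicz space $L^\phi(f\cdot\mu)$ consists of the random variables $u$ for which

$$\|u\|_f=\inf\{a>0:E_f[\phi(u/a)]\le1\}$$

is finite. A constant $c$ has norm at most $|c|$. We shall often use the inequalities, valid for $y\in\mathbb R$ and $0\le t\le1$,

$$\cosh ty\le(\cosh y)^t,\qquad \phi(ty)\le t^2\phi(y),\qquad e^y-1-y\le2\phi(y).\tag{1}$$

We take the following facts from Pistone and Sempi (1995); see also Cena and Pistone (2007). The functional $\Psi_f(u)=\ln E_f(e^u)$ is smooth on the open unit ball of the centered subspace $L_f$ of $L^\phi(f\cdot\mu)$. The maps $u\mapsto e^{u-\Psi_f(u)}f$ on these balls are the inverse charts of an affine atlas on $\mathscr M_\mu$. Convergence of $f_n$ to $f$ in this manifold is *e-convergence*: both $f_n/f$ and $f/f_n$ tend to 1 in every $L^p(f\cdot\mu)$, $p<\infty$. The connected components are the *maximal exponential models*. Within a component the Orlicz spaces coincide and their norms are equivalent.

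It follows that a curve $(f_t)$ is of class $C^1$ exactly when, near each $t_0$, the map $t\mapsto\ln(f_t/f_{t_0})$ is $C^1$ with values in $L^\phi(f_{t_0}\cdot\mu)$. Its tangent vector is the score $v_t=\partial_t\ln f_t\in L_{f_t}$.

DEFINITION 1.1. The *speed* of a piecewise $C^1$ curve is $\|v_t\|_{f_t}$, and its *length* is the integral of the speed. The *distance* $d(f,g)\in[0,+\infty]$ is the infimum of the lengths of such curves from $f$ to $g$.

The rest of this section establishes the basic properties of $d$. Section 2 studies two one-dimensional models, from which the distance is computed in Section 3. The isometries are determined in Section 4, and Section 5 contains examples.

1.2. *The distance at small scale.* For $f,g\in\mathscr M_\mu$ put

$$w=\ln(g/f),\qquad\rho(f,g)=\|w\|_f,\qquad\psi(\theta)=\ln E_f(e^{\theta w}).$$

The function $\psi$ is convex and lower semicontinuous, and it vanishes at 0 and 1.

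PROPOSITION 1.2. *If $\eta=\rho(f,g)<1$, then $\|u\|_g\le\frac{1+\eta}{1-\eta}\|u\|_f$ for all $u$. If $\eta\le1/4$, each of the two norms is at most $1+C\eta$ times the other.*

PROOF. We may assume $\eta>0$ and $\|u\|_f=1$. Since $E_f(e^{w/\eta})\le4$, Hölder's inequality and (1) give

$$E_g[\cosh((1-\eta)u)]\le E_f[e^w(\cosh u)^{1-\eta}]\le4^\eta2^{1-\eta}=2^{1+\eta}.$$

By (1) and Jensen's inequality, $E_g[\cosh(\frac{1-\eta}{1+\eta}u)]\le2$. If $\eta\le1/4$, we get in particular $\rho(g,f)\le5\eta/3$, and we may exchange $f$ and $g$. □

Thus the speed of a $C^1$ curve is continuous. That $d$ induces the manifold topology is then an instance of a general fact on Finsler manifolds [Palais (1966)], but we need estimates that are uniform in $f$.

PROPOSITION 1.3. *There is a universal $\eta_0>0$ such that, with $\rho=\rho(f,g)$ and $d=d(f,g)$,*

$$\rho\le\eta_0\ \Rightarrow\ d\le\rho(1+C\rho),\qquad d\le\eta_0\ \Rightarrow\ \rho\le d(1+Cd).$$

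PROOF. Let $\rho\le1/4$. Then $\psi$ is finite on $[-4,4]$, $\psi'(0)\le0\le\psi'(1)$, and

$$\psi'(1)-\psi'(0)=E_f[w(e^w-1)]\le E_f[w^2e^{|w|}]\le C\rho^2,$$

because $y^2e^{|y|/4}\le C\cosh y$. Hence

$$|\psi'(t)|\le C\rho^2,\qquad|\psi(t)|\le C\rho^2\min\{t,1-t\},\qquad0\le t\le1.\tag{2}$$

The exponential arc $f_t=e^{tw-\psi(t)}f$ has score $w-\psi'(t)$ and satisfies $\rho(f,f_t)\le\rho+C\rho^2$. For small $\rho$, Proposition 1.2 bounds its speed by $\rho(1+C\rho)$.

Conversely, take a curve from $f$ to $g$ of length less than $L$, where $L$ is small. As long as $\rho(f,f_s)\le2L$ for $s\le t$, Proposition 1.2 gives

$$\rho(f,f_t)\le\int_0^t\|v_s\|_f\,ds\le(1+CL)L<2L.$$

By continuity this bound holds along the whole curve. Let $L$ decrease to $d$. □

PROPOSITION 1.4. *The distance $d$ is complete and induces the manifold topology. Two densities are at finite distance if and only if they belong to the same maximal exponential model.*

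PROOF. The coordinate of $g$ in the chart at $f$ is $u=w-\psi'(0)$, and $w=u-\Psi_f(u)$. By (2), $\|u\|_f\le\rho+C\rho^2$ for small $\rho$. By (1), $\rho\le\|u\|_f+2\|u\|_f^2$ for $\|u\|_f<1$. Proposition 1.3 now shows that $d$ separates points and induces the topology. The set $\{g:d(f,g)<\infty\}$ is open, closed and arcwise connected, so it is a component.

Let $(f_n)$ be a Cauchy sequence. Choose one of its terms $f$ with $\rho(f,f_n)\le1/4$ for all large $n$, and put $w_n=\ln(f_n/f)$. For large $n$ and $m$ we have $\|w_n-w_m\|_f\le C\rho(f_n,f_m)$, so $w_n$ converges in $L^\phi(f\cdot\mu)$ to some $w$. The variables $e^{w_n}$ are eventually bounded in $L^4(f\cdot\mu)$, whence $E_f(e^w)=1$. Finally, $\rho(f_n,e^wf)\le C\|w-w_n\|_f\to0$. □

1.3. *Transitions.* A *transition* is a positive linear map $K:L^1(\nu)\to L^1(\mu)$ which preserves integrals and sends $\mathscr M_\nu$ into $\mathscr M_\mu$. It suffices to check the last condition on one density $p_0$: for any other density $p$, the functions $K\min\{np,p_0\}\le nKp$ converge to $Kp_0$. Statistics and Markov kernels give transitions when the image of $\nu$ is taken as the new reference measure.

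PROPOSITION 1.5. *For every transition, $d(Kf,Kg)\le d(f,g)$.*

PROOF. For $0<a\le1$ the function $\varphi(x)=\cosh(a^{-1}\ln x)$ is convex on $]0,\infty[$. Writing it as a countable supremum of affine functions, we obtain

$$(Kf)\,\varphi(Kg/Kf)\le K[f\varphi(g/f)]$$

whenever $f\varphi(g/f)$ is integrable. Thus $\rho(Kf,Kg)\le\rho(f,g)$ if $\rho(f,g)\le1$. Now cut a curve of length $L$ from $f$ to $g$ into pieces of length at most $\varepsilon$, and apply Proposition 1.3 to each pair of consecutive endpoints and to its image. This gives $d(Kf,Kg)\le(1+C\varepsilon)L$ for all small $\varepsilon$. □

We recall Blackwell's (1953) theorem on dichotomies, in a form which requires nothing of $\Omega$.

PROPOSITION 1.6. *Let $p_0,p_1$ be positive probability densities on $\mathbb R$ and let $f,g\in\mathscr M_\mu$. If*

$$\int(g-cf)^+d\mu\le\int(p_1-cp_0)^+dx\qquad\text{for all }c>0,$$

*then there is a transition with $Kp_0=f$ and $Kp_1=g$.*

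PROOF. The law of $Y=g/f$ under $f$ precedes the law of $Z=p_1/p_0$ under $p_0$ in the convex order. By Strassen (1965), some kernel $\pi(y,dz)$ with barycenter $y$ carries the first law to the second. Draw $\omega$ from $f\cdot\mu$, then $z$ from $\pi(Y(\omega),\cdot)$, then $x$ from the law $p_0\,dx$ conditioned on $Z=z$. The point $x$ has density $p_0$, and $E[Z(x)\mid\omega]=Y(\omega)$. Put $Kq=f\cdot E[(q/p_0)(x)\mid\omega]$. □

## 2. Two one-dimensional models.

The Bernoulli model will bound the distance from below, and a location model will bound it from above.

The score of the Bernoulli model $q\mapsto(q,1-q)$ takes the values $1/q$ and $-1/(1-q)$. Let $n(q)$ be its norm, and define the arc length

$$\lambda(q)=\int_{1/2}^qn(r)\,dr.$$

The distance between two Bernoulli laws is $|\lambda(q)-\lambda(q')|$, and $\lambda(1-q)=-\lambda(q)$. We write $\ell(q)=\ln(e/q)$.

PROPOSITION 2.1. *For $0<q<1$ and $m=\min\{q,1-q\}$,*

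$$\lambda'(q)\asymp\frac1{m\,\ell(m)},\qquad\lambda(q)=\ln\ell(1-q)-\ln\ell(q)+O(1).\tag{3}$$

*In particular, $\lambda$ maps $]0,1[$ onto $\mathbb R$.*

PROOF. By symmetry and continuity it is enough to let $q\to0$. The number $y=1/(qn(q))$ satisfies

$$q\cosh y+(1-q)\cosh\frac{qy}{1-q}=2.$$

Hence $y\le\ln(4/q)$, the second term tends to 1, and $y=\ln(2/q)+o(1)$. Therefore $n(q)$ differs from $1/(q\ell(q))$ by at most $C/(q\ell(q)^2)$, which is integrable at 0. □

We now need a location model which has speed at most 1, and whose quantile function nevertheless grows like $\lambda$. Put

$$U(s)=e^s-1+s,\qquad V(x)=\max\{U(|x|-5),0\},\qquad p=e^{-V}/Z_0,$$

where $Z_0\ge10$ is the normalizing constant. Let $p_t(x)=p(x+t)$, let $F$ be the distribution function of $p$, and let $G=F^{-1}$.

PROPOSITION 2.2. (a) *For every $T\ge0$, $d(p_0,p_T)\le T$.*

(b) *On $]0,1[$ we have $|G-\lambda|\le C$ and $G'\le C\lambda'$.*

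PROOF. (a) Let $0<t\le1/4$. Since $\ln(p_t/p_0)(x)=-\int_0^tV'(x+r)\,dr$, convexity gives

$$E_{p_0}\left[\phi\left(\frac{\ln(p_t/p_0)}{te^t}\right)\right]\le\frac1{tZ_0}\int_0^t\!\int_{\mathbb R}\phi\big(e^{-t}V'(y)\big)\,e^{-V(y-r)}\,dy\,dr.$$

The integrand vanishes for $|y|<5$. For $|y|=5+s$, $s>0$, we have

$$e^{-t}|V'(y)|\le e^{s-t}+1,\qquad V(y-r)\ge U(s-t).$$

As $\phi(z)\le e^{|z|}/2$, the integrand is at most $e^{2+t-s}/2$. The inner integral is therefore at most $e^{9/4}<10\le Z_0$. By translation, $\rho(p_\tau,p_{\tau+t})\le te^t$ for all $\tau$. Subdivide $[0,T]$, apply Proposition 1.3 and let the mesh tend to 0.

(b) By symmetry and continuity we need only consider $q=F(-5-s)$ with $s\ge0$. Since $U$ is increasing and convex,

$$e^{-U(s+1)}\le Z_0q\le e^{-U(s)}/U'(s).$$

Thus $\ell(q)\asymp e^s$, so that $G(q)=-5-s=-\ln\ell(q)+O(1)$. Moreover,

$$1/G'(q)=e^{-U(s)}/Z_0\ge qU'(s)\ge q\ell(q)/C.$$

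Both assertions follow from (3). □

## 3. The computation of the distance.

3.1. *Reduction to a single event.* For $A\in\mathfrak A^*$ put $\lambda_A(f)=\lambda(f(A))$, so that $\lambda_{A^c}=-\lambda_A$. Define

$$\Delta(f,g)=\sup_{A\in\mathfrak A^*}|\lambda_A(f)-\lambda_A(g)|.$$

THEOREM 3.1. *For every probability space and all $f,g\in\mathscr M_\mu$,*

$$\Delta(f,g)\le d(f,g)\le\min\{\Delta(f,g)+C,\ C\Delta(f,g)\}.$$

PROOF. The first inequality is Proposition 1.5 for the statistic $1_A$. For the second, assume that $\Delta=\Delta(f,g)$ is finite and put

$$T=\sup_{A\in\mathfrak A^*}|G(f(A))-G(g(A))|.$$

By Proposition 2.2(b), $T\le\min\{\Delta+C,C\Delta\}$. Given $A\in\mathfrak A^*$, consider the half-line $I=\,]-\infty,G(f(A))]$. Then $p_0(I)=f(A)$ and $p_T(I)=F(G(f(A))+T)\ge g(A)$. Hence, for $c>0$,

$$g(A)-cf(A)\le p_T(I)-cp_0(I)\le\int(p_T-cp_0)^+dx.$$

The same holds for the trivial events, with $I=\varnothing$ or $I=\mathbb R$. The choice $A=\{g>cf\}$ verifies the hypothesis of Proposition 1.6. Thus a transition carries $(p_0,p_T)$ to $(f,g)$, and $d(f,g)\le d(p_0,p_T)\le T$. □

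Together with (3), this proves the first formula of the Introduction. A cruder form will also be useful. Let

$$N(f,g)=\sup_{A\in\mathfrak A^*}\max\left\{\frac{\ell(f(A))}{\ell(g(A))},\frac{\ell(g(A))}{\ell(f(A))}\right\}.$$

From (3) and its consequence $\ln\ell(q)=\max\{-\lambda(q),0\}+O(1)$, we obtain

$$\ln N(f,g)-C\le d(f,g)\le2\ln N(f,g)+C.\tag{4}$$

Pistone and Sempi (1995), Definition 2.6, introduce a second norm on $L_f$, with unit ball $\{u:\Psi_f(u)+\Psi_f(-u)\le2\}$. Let $\tilde d$ be its length distance. Equivalence of the norms would compare $d$ and $\tilde d$ only up to a factor, but more is true.

COROLLARY 3.2. *We have $d-C\le\tilde d\le d$.*

PROOF. The upper bound follows from $\Psi_f(u)+\Psi_f(-u)\le2\ln E_f(\cosh u)$. For the lower bound, let $q=f_t(A)$ along a curve, so that $\dot q=E_{f_t}(v_t1_A)=-E_{f_t}(v_t1_{A^c})$. If $a$ exceeds the second norm of $v_t$, then $\Psi_{f_t}(\pm v_t/a)\le2$, because $\Psi_{f_t}\ge0$ on $L_{f_t}$. Jensen's inequality on $A$ and on $A^c$ gives

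$$|\dot q|\le a\,m\ln(e^2/m),\qquad m=\min\{q,1-q\}.$$

By (3), the primitive of $1/(m\ln(e^2/m))$ which vanishes at $q=1/2$ equals $\lambda+O(1)$. Hence $\tilde d\ge\Delta-C$. □

3.2. *The Hellinger transform.* Let

$$H(f,g)=\sup_{\theta\in\mathbb R\setminus\{0,1\}}\frac{|\min\{\psi(\theta),1\}|}{\sqrt{|\theta(1-\theta)|}}.$$

Denote by $H_0$ the supremum over $0<\theta<1$, where $\psi\le0$, and by $H_1$ the supremum over $\theta\notin[0,1]$. For $f\ne g$ the number

$$\varepsilon_*=\sup\{\varepsilon\ge0:\psi(-\varepsilon)\le1,\ \psi(1+\varepsilon)\le1\}$$

is finite. If $0<\varepsilon<\varepsilon_*$, convexity places $\psi(-\varepsilon)$ and $\psi(1+\varepsilon)$ in $[0,\varepsilon/\varepsilon_*]$. If $\varepsilon>\varepsilon_*$, one of them exceeds 1. It follows that

$$H_1^2=\frac1{\varepsilon_*(1+\varepsilon_*)}.\tag{5}$$

PROPOSITION 3.3. *For $f\ne g$ and $N=N(f,g)$, we have $N-1\le1/\varepsilon_*\le3N$. In particular, $d(f,g)$ is finite if and only if $\psi$ is finite on a neighborhood of $[0,1]$.*

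PROOF. If $0<\varepsilon<\varepsilon_*$, Hölder's inequality gives $f(A)^{1+\varepsilon}\le e\,g(A)^\varepsilon$, that is,

$$\ell(g(A))\le(1+1/\varepsilon)\,\ell(f(A)).$$

The same holds with $f$ and $g$ exchanged, which proves the first inequality.

Suppose $N<\infty$. For $s>0$ the event $A_s=\{f>e^sg\}$ has $g(A_s)\le e^{-s}$, hence $f(A_s)\le e^{1-s/N}$. With $\varepsilon=1/(3N)$,

$$e^{\psi(-\varepsilon)}\le1+\int_0^\infty\varepsilon e^{\varepsilon s}f(A_s)\,ds\le1+e/2<e.$$

By symmetry $\psi(1+\varepsilon)\le1$ as well. The last assertion follows from (4) and the continuity of $\psi$ in the interior of its domain. □

The last assertion is the known criterion of the open exponential arc. The next theorem is its quantitative form.

THEOREM 3.4. *For every probability space and all $f,g\in\mathscr M_\mu$,*

$$\sinh\frac{d(f,g)}2\asymp H(f,g),$$

*the two sides being infinite together. For $f\ne g$, moreover,*

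$$e^{d(f,g)}\asymp1+1/\varepsilon_*+H_0^2.\tag{6}$$

PROOF. By (4), (5) and Proposition 3.3 we may assume $f\ne g$ and $N<\infty$. We first prove (6). For $A\in\mathfrak A^*$ write

$$\alpha=-\ln f(A),\qquad\beta=-\ln g(A^c).$$

These are the error exponents of the test with critical region $A$. Let $M$ be the supremum of $\alpha\beta$ over the events with $\alpha,\beta\ge3$, and let $M=0$ if there are none. By (3),

$$\exp[\lambda_A(g)-\lambda_A(f)]\asymp\frac{1+\alpha}{\ell(g(A))}\cdot\frac{1+\beta}{\ell(f(A^c))}.$$

Each factor on the right is at most $N$. If $\alpha<3$ or $\beta<3$, one factor is at most 4. Otherwise the product is comparable to $\alpha\beta$. Theorem 3.1 and (4) therefore give

$$e^d\asymp N+M.\tag{7}$$

Let $\alpha,\beta\ge3$ and $\theta=\alpha/(\alpha+\beta)$. Hölder's inequality on $A$ and on $A^c$ yields

$$e^{\psi(\theta)}\le f(A)^{1-\theta}+g(A^c)^\theta=2e^{-\alpha\beta/(\alpha+\beta)}.$$

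Since $\alpha\beta/(\alpha+\beta)=\sqrt{\alpha\beta\,\theta(1-\theta)}\ge3/2>2\ln2$, we get $-\psi(\theta)\ge\frac12\sqrt{\alpha\beta\,\theta(1-\theta)}$. Thus $M\le4H_0^2$.

Conversely, fix $\theta\in\,]0,1[$ and put $m=-\psi(\theta)$. Exchanging $f$ and $g$, which changes neither $N$ nor $M$, we may assume $\theta\le1/2$. Convexity gives $m/\theta\le1/\varepsilon_*$, so if $m\le6$ then

$$\frac{m^2}{\theta(1-\theta)}\le\frac{12}{\varepsilon_*}\le36N.$$

If $m>6$, put $a=m/(2(1-\theta))$, $b=m/(2\theta)$ and $A=\{w>a-b\}$. The usual Chernoff bounds read

$$f(A)\le e^{-m-\theta(a-b)}=e^{-a},\qquad g(A^c)\le e^{-m+(1-\theta)(a-b)}=e^{-b}.$$

As $a,b\ge3$, we obtain $m^2/(\theta(1-\theta))=4ab\le4M$. Hence $H_0^2\le36N+4M$. Now (7) and Proposition 3.3 prove (6), which by (5) can be written $e^d\asymp1+H^2$.

It remains to treat small distances. If $\rho=\rho(f,g)\le1/4$, then $\psi(\pm1/\rho)\le\ln4$, so $\psi\le\ln2$ on $[-1/(2\rho),1/(2\rho)]$. Thus $\varepsilon_*\ge1/(4\rho)$ and $H_1\le4\rho$, while $H_0\le C\rho^2$ by (2). Conversely, if $H\le1/2$, then (5) gives $\varepsilon_*\ge1$ and $1/\varepsilon_*\le\sqrt2H$. From $\psi(\pm\varepsilon_*)\le1$ we get $E_f[\phi(\varepsilon_*w)]\le e-1$, and (1) gives $\rho\le\sqrt{e-1}/\varepsilon_*\le2H$.

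By Proposition 1.3, therefore, $H\asymp d\asymp\sinh(d/2)$ if either $H$ or $d$ is below a suitable universal constant. Otherwise both are bounded away from 0, and $H^2\asymp1+H^2\asymp e^d\asymp\sinh^2(d/2)$. □

## 4. The isometries of a maximal exponential model.

We shall recover the events from the distance. Each event gives rise to geodesic lines, whose two Busemann functions are $\lambda_A$ and $-\lambda_A$. The main point is that this property identifies the functions $\lambda_A$ even in the presence of a bounded error.

4.1. *Conditioning and geodesic lines.* Fix a maximal exponential model $\mathscr E\subset\mathscr M_\mu$. For $A\in\mathfrak A^*$, let $h^A$ be the conditional density of $h$ on the sample space $A$. Let $h_{/A}$ be the image of $h$ on the sample space obtained by collapsing $A$ to one point. The pair $(h^A,h_{/A})$ determines $h$ and may be prescribed freely. The map $h\mapsto h_{/A}$ is a transition.

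PROPOSITION 4.1. *If $d(h_{/A},k_{/A})\le D$ and $d(h^A,k^A)\le R$, where $0<R\le D$, then*

$$d(h,k)\le\sqrt{D^2+4R^2}.$$

PROOF. Increasing $D$ and $R$ by the same arbitrarily small amount, we may join the two pairs by curves on $[0,1]$ whose scores $v_t$ and $z_t$ have norms at most $D$ and $R$. Together they define a piecewise $C^1$ curve $(h_t)$ from $h$ to $k$ with score $v_t+z_t1_A$. Here $v_t$ is constant on $A$, and $z_t$ is centered under $h_t^A$. Put $\varepsilon=R/D$. By (1), $E_{h_t^A}(e^{\pm z_t/D})\le1+2\varepsilon^2$. Consequently,

$$E_{h_t}\left[\cosh\frac{v_t+z_t1_A}D\right]\le(1+2\varepsilon^2)\,E_{h_t}\left[\cosh\frac{v_t}D\right]\le2+4\varepsilon^2.$$

By (1) again, the speed is at most $D\sqrt{1+4\varepsilon^2}$. □

PROPOSITION 4.2. *For $h,k\in\mathscr M_\mu$ and $A\in\mathfrak A^*$,*

$$d(h^A,k^A)\le2d(h,k)+2\ln\ell(\min\{h(A),k(A)\})+C.$$

PROOF. If $A$ is an atom the left side is 0. Otherwise, for a nonnull $B\subset A$,

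$$\ell(h^A(B))\le\ell(h(B))\le\ell(h^A(B))\,\ell(h(A)),$$

and similarly for $k$. Hence $N(h^A,k^A)\le N(h,k)\,\ell(\min\{h(A),k(A)\})$. Apply (4). □

For $t\in\mathbb R$, let $k[A,t]$ be the density which has the same conditionals as $k$ on $A$ and on $A^c$, and at which $\lambda_A$ equals $t$. This curve passes through $k$. It is the image of the Bernoulli model under a transition, and the statistic $1_A$ maps it back onto that model. Therefore

$$d(k[A,s],k[A,t])=|s-t|.$$

PROPOSITION 4.3. *For $h,k\in\mathscr E$ and $A\in\mathfrak A^*$,*

$$d(h,k[A,t])-|t-\lambda_A(h)|\to0\qquad\text{as }|t|\to\infty.$$

PROOF. Put $D=|t-\lambda_A(h)|$. The distance is at least $D$ by Theorem 3.1. By Proposition 4.2, some finite $R>0$ bounds both $d(h^A,k^A)$ and $d(h^{A^c},k^{A^c})$. Collapsing $A$ and then $A^c$ leads to two Bernoulli laws at distance $D$. For $D\ge R$, two applications of Proposition 4.1 give the upper bound $\sqrt{D^2+8R^2}$. □

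PROPOSITION 4.4. *For $A_1,A_2\in\mathfrak A^*$, the supremum of $\lambda_{A_1}-\lambda_{A_2}$ over $\mathscr E$ is $0$ if $A_1\subset A_2$, and $+\infty$ otherwise.*

PROOF. Let $k\in\mathscr E$. If $A_1$ is strictly contained in $A_2$, the difference is nonpositive, and it tends to 0 along $k[A_2\setminus A_1,t]$ as $t\to-\infty$. If $A_1\not\subset A_2$, its value at $k[A_1\setminus A_2,t]$ is at least $2t$. □

4.2. *Rigidity.* Let $\mathscr E'\subset\mathscr M_\nu$ be a maximal exponential model on a second probability space, with algebra of events $\mathfrak A'$. A Boolean isomorphism $\sigma:\mathfrak A\to\mathfrak A'$ preserves countable suprema; it is not required to preserve the reference measures. The formula $(\sigma_*h)(\sigma A)=h(A)$ defines a transition whose inverse is a transition. By Proposition 1.5, $\sigma_*$ is an isometry of $\mathscr M_\mu$ onto $\mathscr M_\nu$.

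DEFINITION 4.5. Let $\kappa\ge0$. A map $\Theta:\mathscr E\to\mathscr E'$ is a *$\kappa$-rough isometry* if

$$|d(\Theta h,\Theta k)-d(h,k)|\le\kappa\qquad\text{for all }h,k\in\mathscr E,$$

and every point of $\mathscr E'$ is at distance at most $\kappa$ from some point of $\Theta(\mathscr E)$. No continuity is assumed.

We write $x\approx y$ for $|x-y|\le C(1+\kappa)$. Choose $\Theta':\mathscr E'\to\mathscr E$ with $d(\Theta\Theta'g,g)\le\kappa$ for all $g$. Then $d(\Theta'\Theta h,h)\le2\kappa$, and $\Theta'$ is a $3\kappa$-rough isometry.

PROPOSITION 4.6. *Let $\Theta$ be a $\kappa$-rough isometry. For each $A\in\mathfrak A^*$ there are a nontrivial event $B\in\mathfrak A'$ and a number $c$ such that*

$$\lambda_B(\Theta h)\approx\lambda_A(h)+c\qquad\text{for all }h\in\mathscr E.$$

PROOF. Fix $k\in\mathscr E$, and put $g_t=\Theta(k[A,t])$ and $b=\lambda_A\circ\Theta'$. Then $b\circ\Theta\approx\lambda_A$, and in particular $b(g_t)\approx t$. By Proposition 4.3, for each $g\in\mathscr E'$ and all integers $n$ beyond some $n(g)$,

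$$d(g,g_n)\approx n-b(g),\qquad d(g,g_{-n})\approx n+b(g).\tag{8}$$

Theorem 3.1 provides events $B_n$ with $\lambda_{B_n}(g_n)-\lambda_{B_n}(g_{-n})\approx2n$. Consider the inequalities

$$\lambda_{B_n}(g_n)-\lambda_{B_n}(g)\le d(g,g_n),\qquad\lambda_{B_n}(g)-\lambda_{B_n}(g_{-n})\le d(g,g_{-n}).$$

For $n\ge n(g)$, the sum of the left sides and the sum of the right sides are both $\approx2n$. Hence each inequality is an equality in the sense of $\approx$. With $c_n=\lambda_{B_n}(g_n)-n$, this gives

$$\lambda_{B_n}(g)\approx b(g)+c_n,\qquad n\ge n(g).\tag{9}$$

(a) *The sequence $(c_n)$ is bounded.* Suppose not. By (9), some subsequence $(S_j)$ of $(B_n)$, or of $(B_n^c)$, has $q_j=g_0(S_j)\to0$. Also by (9), for every $g\in\mathscr E'$ the upper and lower limits of

$$\lambda_{S_j}(g)-\lambda_{S_j}(g_0)\tag{10}$$

differ by at most $C(1+\kappa)$. We construct a density for which this fails.

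Fix $r\ge2$. Passing to a subsequence, assume that $q_1\le1/2$ and $\sum_{i>j}q_i\le q_j^r$ for all $j$. The events $S_j'=S_j\setminus\bigcup_{i>j}S_i$ are disjoint, and $g_0(S_j')\ge q_j/2$. Put

$$u=\sum_{j\text{ even}}r\ln(1/q_j)\,1_{S_j'},\qquad z=E_{g_0}(e^{-u}),\qquad g=e^{-u}g_0/z.$$

We have $u\ge0$ and $E_{g_0}(e^{u/(2r)})\le1+\sum_jq_j^{1/2}<\infty$. Hence $g\in\mathscr E'$ by Proposition 3.3. Moreover,

$$z\,g(S_j)\le2q_j^r\quad(j\text{ even}),\qquad q_j/2\le z\,g(S_j)\le q_j\quad(j\text{ odd}).$$

The ratio $\ell(g(S_j))/\ell(q_j)$ thus has lower limit at least $r$ along the even indices, and limit 1 along the odd ones. By (3), the upper and lower limits of (10) differ by at least $\ln r-C$. For large $r$ this is a contradiction.

(b) *Passage to the limit.* Along a subsequence, $c_n\to c$ and $1_{B_n}$ converges weakly in $L^2(\nu)$ to a function $\chi$ with $0\le\chi\le1$. The indicators being uniformly bounded, $g(B_n)\to E_g(\chi)$ for every density $g$. By (9), for all $g\in\mathscr E'$,

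$$0<E_g(\chi)<1,\qquad\lambda(E_g(\chi))\approx b(g)+c.\tag{11}$$

(c) *The function $\chi$ is an indicator.* Otherwise $S=\{\varepsilon\le\chi\le1-\varepsilon\}$ is nonnull for some $\varepsilon>0$. Let $C'$ denote constants which depend only on $\varepsilon$, $c$ and $\kappa$. We have

$$\varepsilon\,g_n(S)\le1-E_{g_n}(\chi),\qquad\lambda(1-E_{g_n}(\chi))\approx-n-c.$$

Thus $g_n(S)\to0$, so that $S$ is nontrivial, and (3) gives $\lambda_S(g_n)\le-n+C'$ for large $n$.

Now let $g=g_0[S,s]$ with $s\ge0$. Then $g(S)\ge1/2$, so $\varepsilon/2\le E_g(\chi)\le1-\varepsilon/2$, and (11) gives $|b(g)|\le C'$. By (8), for large $n$,

$$s+n-C'\le\lambda_S(g)-\lambda_S(g_n)\le d(g,g_n)\le n+C'.$$

This is impossible when $s$ is large. Hence $\chi=1_B$ for some event $B$, and (11) with $g=\Theta h$ proves the proposition. □

THEOREM 4.7. *Assume that $\Omega$ contains three disjoint events of positive probability. Let $\mathscr E\subset\mathscr M_\mu$ and $\mathscr E'\subset\mathscr M_\nu$ be maximal exponential models.*

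(a) *If $\Theta:\mathscr E\to\mathscr E'$ is a $\kappa$-rough isometry, there is a unique Boolean isomorphism $\sigma:\mathfrak A\to\mathfrak A'$ for which $d(\Theta h,\sigma_*h)$ is bounded on $\mathscr E$. It satisfies $\sigma_*\mathscr E=\mathscr E'$ and*

$$d(\Theta h,\sigma_*h)\le C(1+\kappa),\qquad h\in\mathscr E.$$

(b) *If $\Theta$ is a surjective isometry, then $\Theta=\sigma_*$ on $\mathscr E$.*

PROOF. (a) The functions $\lambda_B$ are 1-Lipschitz and $\Theta(\mathscr E)$ is $\kappa$-dense. Hence, by Propositions 4.4 and 4.6, for each $A\in\mathfrak A^*$ there is exactly one nontrivial event $\sigma A$ for which $\lambda_{\sigma A}\circ\Theta-\lambda_A$ is bounded. This already proves uniqueness. Choose $c_A$ so that

$$\lambda_{\sigma A}\circ\Theta\approx\lambda_A+c_A.\tag{12}$$

Then $\sigma(A^c)=(\sigma A)^c$ and $c_{A^c}\approx-c_A$. Proposition 4.6, applied to $\Theta'$, shows that every nontrivial event of $\mathfrak A'$ has the form $\sigma A$. Furthermore,

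$$\sup_{\mathscr E'}(\lambda_{\sigma A_1}-\lambda_{\sigma A_2})\approx\sup_{\mathscr E}(\lambda_{A_1}-\lambda_{A_2})+c_{A_1}-c_{A_2},$$

the two suprema being infinite together. By Proposition 4.4, $A_1\subset A_2$ if and only if $\sigma A_1\subset\sigma A_2$, and in that case $c_{A_1}\approx c_{A_2}$. Extended to the two trivial events, $\sigma$ is an order isomorphism, hence a Boolean isomorphism.

By the assumption on $\Omega$, one of $A$ and $A^c$ is not an atom. Say $A$ is the disjoint union of nonnull events $A_1$ and $A_2$. The chain

$$A\supset A_1\subset A_2^c\supset A^c$$

gives $c_A\approx c_{A^c}\approx-c_A$, so that $c_A\approx0$ and $c_{A^c}\approx0$. Now (12) says that $\Delta(\Theta h,\sigma_*h)\le C(1+\kappa)$, and Theorem 3.1 gives the stated bound. In particular, the component $\sigma_*\mathscr E$ is $\mathscr E'$.

(b) After composing with $\sigma_*^{-1}$, we may assume that $\mathscr E'=\mathscr E$ and $d(\Theta h,h)\le C$ for all $h$. We must show that $\Theta$ is the identity. Fix $A\in\mathfrak A^*$ and $k\in\mathscr E$, and put $b=\lambda_A\circ\Theta^{-1}$ and $g_t=\Theta(k[A,t])$. By Proposition 4.3,

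$$b(h)=\lim_{t\to+\infty}[t-d(h,g_t)].$$

We have $\lambda_A(g_t)\ge t-C$. Proposition 4.2, applied to $g_t$ and $k[A,t]$, shows that $d(g_t^A,k^A)$ is bounded for $t\ge0$. So is $d(g_t^A,h^A)$, for each fixed $h\in\mathscr E$. On the other hand,

$$D_t=d(h_{/A},(g_t)_{/A})\ge\lambda_A(g_t)-\lambda_A(h)\to\infty.$$

Propositions 1.5 and 4.1 give $d(h,g_t)-D_t\to0$. Therefore $b(h)$ depends only on $h_{/A}$. Replacing $A$ by $A^c$ changes only the sign of $b$, so $b(h)$ also depends only on $h_{/A^c}$.

Let $h,h'\in\mathscr E$ satisfy $h(A)=h'(A)$. The density $m=h1_A+h'1_{A^c}$ has $m_{/A}=h'_{/A}$ and $m_{/A^c}=h_{/A^c}$, and it belongs to $\mathscr E$ by Propositions 4.1 and 4.2. Hence $b(h)=b(m)=b(h')$. In other words,

$$\lambda_A\circ\Theta^{-1}=\tau\circ\lambda_A$$

for some $\tau:\mathbb R\to\mathbb R$. Restriction to the line $k[A,\cdot]$ shows that $\tau$ is 1-Lipschitz. The same argument for $\Theta^{-1}$ shows that $\tau$ has a 1-Lipschitz inverse. Thus $\tau$ is an isometry of $\mathbb R$ with bounded displacement, that is, a translation.

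Consequently (12) holds with equality, $\sigma$ being the identity. The argument in (a), now with equalities throughout, gives $c_A=0$. Hence $(\Theta h)(A)=h(A)$ for all $A$ and $h$. □

REMARK 4.8. The assumption on $\Omega$ is needed, since the Bernoulli model is isometric to $\mathbb R$ and admits translations. By Corollary 3.2, part (a) holds for $\tilde d$ as well. The maps $\sigma_*$ preserve mixtures, exponential arcs, the Fisher information and all the cumulant forms. Under the assumption of the theorem, all these structures are therefore determined by the distance, even when it is given only up to a bounded error.

## 5. Application to parametric models.

In the following examples distances are measured in the whole manifold, so that curves are free to leave the model.

EXAMPLE 5.1 (Repeated sampling). Let $0<d(f,g)<\infty$, so that $0<H_0<\infty$ and $\varepsilon_*>0$. Passing to $n$ independent observations multiplies $\psi$, and hence $H_0$, by $n$. By convexity it multiplies $1/\varepsilon_*$ by at most $n$. From (6), for all sufficiently large $n$,

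$$d(f^{\otimes n},g^{\otimes n})=2\ln n+2\ln\sup_{0<\theta<1}\frac{-\psi(\theta)}{\sqrt{\theta(1-\theta)}}+O(1).$$

The exponential arc between the two products has length at least of order $\sqrt n$, because $\|v\|_h^2\ge E_h(v^2)/2$. Exponential arcs can thus be exponentially longer than the distance between their endpoints.

EXAMPLE 5.2 (The normal family). Let $d_{\mathbb H}$ be the distance of the hyperbolic metric $(dm^2+ds^2)/s^2$ on the upper half-plane. Then

$$d\big(\mathcal N(m_0,s_0^2),\mathcal N(m_1,s_1^2)\big)=2\,d_{\mathbb H}\big((m_0,s_0),(m_1,s_1)\big)+O(1).\tag{13}$$

By symmetry and affine invariance it suffices to compare $\mathcal N(0,1)$ with $\mathcal N(m,s^2)$, where $s\ge1$ and the two laws are distinct. Put $S=\theta+(1-\theta)s^2$. Then $\psi(\theta)=+\infty$ if $S\le0$, and otherwise

$$-\psi(\theta)=\frac{\theta(1-\theta)m^2}{2S}+\left[\frac12\ln S-(1-\theta)\ln s\right].$$

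On $]0,1[$ the bracket lies between 0 and $\min\{\theta\ln s,\ s\sqrt{1-\theta}\}$, and the maximum of $\sqrt{\theta(1-\theta)}/S$ is $1/(2s)$. Hence

$$\frac{m^2}{4s}\le H_0\le\frac{m^2}{4s}+\sqrt2\,s.$$

The condition $S>0$ forces $1/\varepsilon_*\ge s^2-1$. For $\varepsilon=1/(4(s^2+m^2))$ we have $S\ge s^2$ at $\theta=-\varepsilon$ and $S\ge3/4$ at $\theta=1+\varepsilon$, which gives $\psi\le1$ at both points. Thus $1/\varepsilon_*\le4(s^2+m^2)$. By (6),

$$e^d\asymp(s+m^2/s)^2.$$

Since $\cosh d_{\mathbb H}=(1+s^2+m^2)/(2s)$, this proves (13).

EXAMPLE 5.3 (Poisson and geometric laws). Let $f$ be a Poisson law and $g$ a geometric law on the nonnegative integers. Since $\sum_jf(j)^{1/2}<\infty$, a sequence $u$ belongs to the Orlicz space of $f$ exactly when $u(j)/\ell(f(j))$ is bounded. The same holds for $g$. The two maximal exponential models are therefore modeled on isomorphic Banach spaces.

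Nevertheless, they are not roughly isometric. Otherwise Theorem 4.7 and (4) would give a permutation $\pi$ for which $\ell(g(\pi j))/\ell(f(j))$ is bounded away from 0 and $\infty$. This is impossible: the number of points with $\ell(g(j))\le x$ grows linearly in $x$, whereas the number with $\ell(f(j))\le x$ is $o(x)$.
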